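# Non-Stationary Restless Multi-Armed Bandits without a Variation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for non-stationary restless multi-armed bandits (RMABs) assume that the transition kernels have small total variation, and they become vacuous when the kernels keep changing. We remove this assumption. Each of $N$ arms may receive an arbitrary new kernel and reward function at each of $T$ steps, and a fixed fraction of the arms can be activated per step.

For uniformly mixing arms and without resets, the minimax regret against product policies with $L$ constant pieces per arm is $\widetilde\Theta(NL^{1/3}T^{2/3}+\sqrt N\,T)$. Our algorithm runs in time linear in $N$, never exceeds the activation budget, and is judged by the reward it collects. The second term disappears if the comparator leaves $\widetilde{\mathcal O}(\sqrt N)$ activations unused.

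We also obtain the same upper bound for fixed-horizon regret against all index policies, with no assumption on the dynamics. There we prove that a loss of nearly $\sqrt N$ per step is unavoidable for exponentially many steps.

## 1 Introduction

In a restless multi-armed bandit (RMAB) [3], a planner controls $N$ Markov decision processes (MDPs), called arms, and may activate at most $K$ of them at a time. The model is used to allocate health interventions, channels and repairs. In these applications the dynamics are unknown and do not stay fixed.

Hung, Hsieh and Wang [1] studied this problem when the kernels have total variation at most $B$. Their sliding-window algorithm comes with an $\widetilde{\mathcal O}(N^2B^{1/4}T^{3/4})$ bound on a Lagrangian proxy for the regret. Shisher et al. [2] treat an episodic version. Both methods estimate the current kernel from recent data, so both need slow change.

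Slow change is a strong requirement. A daily fluctuation or an unobserved covariate already makes $B$ of order $NT$. Each kernel is then sampled only once and cannot be estimated. An adversarial bandit algorithm over joint policies avoids estimation, but its regret is exponential in $N$. Separate learners for the arms avoid the exponential, but they exceed the activation budget, and refusing their requests changes their later demand. This leads to the question:

> *Can a large restless bandit be learned under a hard activation budget when its dynamics change arbitrarily, and what is the best possible regret?*

We answer this for two standard classes of comparators. Some restriction on the comparator is necessary, since no learner can match a policy that knows fresh random rewards in advance.

For the product policies of Whittle's relaxation, the minimax regret is $\widetilde\Theta(NL^{1/3}T^{2/3}+\sqrt N\,T)$ (Theorems 5.1 and 5.3). Here $L$ counts changes of the *comparator*, and changes of the environment are free. For index policies, which include every Whittle index policy, we prove the same upper bound without mixing or indexability (Theorem 5.2). In both cases the regret per arm and per step is $\widetilde{\mathcal O}((L/T)^{1/3}+N^{-1/2})$. A large heterogeneous population therefore needs no more time to learn than a small one, up to logarithms.

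The proofs rest on three ideas:

- **Learning from protected arms.** Requests are served in a random order, so the first $K$ arms are never refused. Half of them set a price and the other half learn against it. The learning arms cannot affect the price, and their feedback pays for the congestion among all other arms.
- **An exact penalty formula for index policies.** The reward of an index policy is a Lipschitz function of averages of single-arm statistics. This gives a covering number for all index policies whose logarithm is polylogarithmic in $N$.
- **Hidden dependence across arms.** Changing kernels can reduce the fluctuation of demand under one joint action while looking like independent noise under all distant ones. This makes the $\sqrt N\,T$ term an information barrier, even against a comparator that obeys the hard budget.

When a variation budget does exist, our first algorithm also competes with the optimal policy that knows all future kernels (Corollary 5.4).

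## 2 Related Work

**Offline RMABs.** Exact planning is PSPACE-hard [4]. Whittle's policy is asymptotically optimal under indexability and a global attractor condition [5]. Serving single-arm policies in a fixed order is the ID policy of Hong et al. [6], extended to heterogeneous arms in [7]. We borrow this device. Those analyses concern known stationary kernels, whereas Lemma 5.7 allows changing kernels and demand above the budget.

**Online learning in MDPs.** Variation budgets are treated in [8, 9], and corrupted kernels in [12]. For arbitrary kernels, Abbasi-Yadkori et al. [10] obtain $\sqrt T$ regret under uniform mixing, but they observe each kernel in full and enumerate the policies. With trajectory feedback, Tian et al. [11] prove a lower bound exponential in the horizon by masking states with random bits. We combine their masking with the switching-cost bound of Dekel et al. [14]. We also use batching [13], fixed-share exponential weights [15, 16], sequential chaining [17], and the idea of covering a class by lists of mistakes [18].

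**Online learning in RMABs.** Wang et al. [19] bound a Lagrangian regret for stationary arms. Tripathi and Modiano [21] allow changing costs in a scheduling model. Xiong and Li [20] allow adversarial rewards with fixed unknown kernels. The closest works are [1, 2], whose bounds grow with the variation. We know of no earlier regret bound polynomial in $N$ for arbitrarily changing kernels.

## 3 Problem Statement

### 3.1 Non-Stationary Restless Bandits

There are $N$ arms with a common finite state space $\mathcal S$. The budget satisfies $2\le K\le N$, and $\alpha=K/N$.

At step $t\in[T]$ the learner sees the states $s_{t,i}$ and picks actions $a_{t,i}\in\{0,1\}$ with $\sum_i a_{t,i}\le K$. It receives and observes each reward $R_{t,i}(s_{t,i},a_{t,i})\in[0,1]$. The arms then move independently according to $P_{t,i}(\cdot\mid s_{t,i},a_{t,i})$.

The initial states, kernels and reward functions are arbitrary and fixed in advance. The kernels and reward functions are unknown. We write $\mathrm{Rew}(T)$ for the learner's expected total reward.

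**Rules.** A *rule* is a map $\pi:\mathcal S\to\{0,1\}$. Let $\Pi$ be a given set of $D$ rules, for example all of them. Let $P^\pi_{t,i}$ be the transition matrix under $\pi$. The next assumption is used only for product policies.

**Assumption 3.1.** There is a known integer $\tau\ge1$ such that, for all $i$, $t$ and $\pi\in\Pi$, any two rows of $P^\pi_{t,i}\cdots P^\pi_{t+\tau-1,i}$ are within total variation distance $1/2$.

This does not require consecutive kernels to be similar.

### 3.2 Comparator Policies and Regret

A sequence of policies with one component per arm is an *$L$-schedule* if the number of constant pieces of a component, averaged over the arms, is at most $L$. Different arms may switch at different times. A fixed policy has $L=1$.

**Product policies.** A product policy $\sigma=(\sigma_1,\dots,\sigma_N)$ lets arm $i$ follow a rule drawn from a distribution $\sigma_i$ on $\Pi$. Let $v_{t,i}(\pi)$ and $c_{t,i}(\pi)$ be the expected reward and the activation probability of arm $i$ at step $t$ when it follows $\pi$ from step 1. The reward and demand of $\sigma$ are
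$$V_t(\sigma)=\sum_i\langle\sigma_i,v_{t,i}\rangle,\qquad C_t(\sigma)=\sum_i\langle\sigma_i,c_{t,i}\rangle .$$
As in [1], the comparator needs to meet the budget only in expectation. We define
$$\mathrm{Reg}(T)=\sup\sum_{t=1}^T V_t(\sigma_t)-\mathrm{Rew}(T),$$
where the supremum is over $L$-schedules with $C_t(\sigma_t)\le K$ for all $t$.

**Index policies.** Cut time into blocks of $H$ steps, where $H$ divides $T$. An index policy $w$ gives each arm a table $w_i:[H]\times\mathcal S\to\mathbb R$. At step $h$ of a block it activates the $K$ arms with the largest values $w_i(h,s_i)$, breaking ties by arm number.

Let $J_b(w,\mathbf s)$ be its expected reward in block $b$ from joint state $\mathbf s$, under the true kernels. Let $\mathbf s_b$ be the learner's state at the start of that block. We define
$$\mathrm{Reg}_H(T)=\sup\ \mathbb E\sum_b J_b(w_b,\mathbf s_b)-\mathrm{Rew}(T),$$
where the supremum is over $L$-schedules $(w_b)$.

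**Remark 3.2.** Like the regret in [1], $\mathrm{Reg}_H$ evaluates the comparator from the learner's state. Unlike it, $\mathrm{Reg}_H$ does not freeze the kernels or relax the budget. If the arms reset every $H$ steps, it is the usual episodic regret. Without resets, suppose the comparator's reward in a block depends on the starting state by at most $\tau'N$. Then its reward along its own trajectory exceeds $\mathrm{Rew}(T)$ by at most $\mathrm{Reg}_H(T)+\tau'NT/H$.

## 4 Methodology

Neither of our algorithms estimates a kernel. The first learns a distribution over rules for each arm. The second learns index tables from occasional exploration blocks.

### 4.1 Random Priorities with Sampled Prices

Set
$$k=\lfloor K/2\rfloor,\qquad \iota=\lceil3\log_2(2DNT)\rceil,\qquad u=\tau\iota,\qquad W=\big(\lceil\tfrac2\alpha\ln N\rceil+1\big)u,$$
$$\lambda=\frac{2W}{\alpha},\quad \zeta=2N\sqrt{\frac{\iota}{k}},\quad m=\Big\lceil\alpha\Big(\frac{T}{DL\iota}\Big)^{1/3}\Big\rceil,\quad n=\Big\lceil\frac Tm\Big\rceil,\quad \eta=\sqrt{\frac{\alpha L\iota}{nD}} .$$
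One arm forgets its state in $u$ steps, and congestion clears in $W$ steps. The price of congestion is $\lambda$, and $\zeta=\widetilde{\mathcal O}(\sqrt{N/\alpha})$ bounds the sampling error of the demand.

Cut time into $n$ batches of $m$ steps, the last possibly shorter. For a batch $I$, let $I^+$ be $I$ without its first $u$ steps.

**Algorithm 1.** Start with every $p_i$ uniform on $\Pi$. In each batch $I$:

1. Independently draw rules $\pi_i\sim p_i$ and a uniformly random order of the arms. Call the first $k$ arms *gauges* and the next $k$ arms *probes*.
2. At each step, arm $i$ requests activation if $\pi_i(s_{t,i})=1$. Grant the first $K$ requests in the order and refuse the rest.
3. Let $\widehat C_t$ be $N/k$ times the number of requests by gauges. Set $\lambda_t=\lambda\,\mathbb 1\{\widehat C_t>K-3\zeta\}$.
4. At the end of the batch, compute
$$\hat\ell_i(\pi)=\frac Nk\cdot\frac{\mathbb 1\{i\text{ is a probe},\ \pi_i=\pi\}}{p_i(\pi)}\cdot\frac{\sum_{t\in I^+}\big(1-R_{t,i}(s_{t,i},a_{t,i})+\lambda_ta_{t,i}\big)}{m(1+\lambda)} .$$
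5. Let $\tilde p_i\propto p_ie^{-\eta\hat\ell_i}$, and replace $p_i$ by $(1-\frac1{2n})\tilde p_i+\frac1{2nD}$.

The work is $\mathcal O(N)$ per step and $\mathcal O(ND)$ per batch.

### 4.2 Threshold Statistics and Index Optimization

In this subsection $n=T/H$ is the number of blocks, and we may assume $L\le n$. Put $M=NT|\mathcal S|$. Replacing each pair (index value, arm) in a schedule by its rank changes neither its actions nor its number of pieces. So it suffices to consider the finite set $\mathcal W$ of $L$-schedules with tables in $\mathcal Y=[M]^{[H]\times\mathcal S}$ in which no two arms share a value.

For a given block, sample in advance the next state of every arm for each step, state and action. Each arm is then deterministic. For a table $y\in\mathcal Y$ and thresholds $\theta\in[M]^H$, the *threshold rule* $(y,\theta)$ activates an arm at step $h$ when $y(h,s)\ge\theta_h$.

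Under this rule, let $\phi_i(y)_{\theta,0}$ be the average reward of arm $i$ in the block, and let $\phi_i(y)_{\theta,h}$ be its action at step $h$. Thus $\phi_i(y)\in[0,1]^d$ with $d=(H+1)M^H$. Define
$$\Phi(w)=\frac1N\sum_i\phi_i(w_i),\qquad g(x)=\max_\theta\Big[x_{\theta,0}-\sum_{h=1}^H2^{H-h}\,|x_{\theta,h}-\alpha|\Big].$$
Let $\bar g$ be $g$ clipped to $[0,1]$. Both functions are $2^H$-Lipschitz in the maximum norm.

Let $Q=(2/\alpha)^H$. An *input* is a pair $z=(b,\hat\phi)$, where $b\in[n]$ and $\hat\phi_i(y)\in[0,Q]^d$ for all $i$ and $y$. A schedule $\mathbf w\in\mathcal W$ has payoff
$$f(\mathbf w,z)=\bar g\Big(\frac1N\sum_i\hat\phi_i(w_{b,i})\Big).$$

**Algorithm 2.** Let $\varepsilon=(L/n)^{1/3}$ and $n_0=\lceil\varepsilon n\rceil$. Maintain a distribution $q$ on $\mathcal W$ with the full-information strategy of Lemma 5.10, restarted after every $n_0$ inputs. In block $b$:

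1. With probability $1-\varepsilon$, draw a fresh $\mathbf w\sim q$ and play $w_b$.
2. Otherwise explore. Draw all $NH$ actions independently from Bernoulli$(\alpha/2)$.
   - If they exceed the budget at some step, stay passive and set $\hat\phi=0$.
   - If not, play them. When the rule $(y,\theta)$ reproduces the actions of arm $i$ on its observed states, set $\hat\phi_i(y)_{\theta,\cdot}$ to the vector of its average reward and actions, divided by the probability of its action sequence. Set the other entries to zero.

   In either case, update $q$ with the input $(b,\hat\phi)$.

## 5 Theoretical Analysis

### 5.1 Main Results

Write $x^+=\max\{x,0\}$ and
$$F_t(\sigma)=V_t(\sigma)-\lambda\big(C_t(\sigma)-K+5\zeta\big)^+ .$$

**Theorem 5.1.** *Under Assumption 3.1, Algorithm 1 satisfies*
$$\sum_{t=1}^TF_t(\sigma_t)-\mathrm{Rew}(T)=\mathcal O\big(\lambda N(DL\iota)^{1/3}T^{2/3}\big)=\widetilde{\mathcal O}\big(\tau\alpha^{-2}N(DL)^{1/3}T^{2/3}\big)$$
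*for every $L$-schedule of product policies, feasible or not. This bounds the regret against schedules with demand at most $K-5\zeta$. Moreover,*
$$\mathrm{Reg}(T)=\widetilde{\mathcal O}\big(\tau\alpha^{-2}N(DL)^{1/3}T^{2/3}+\tau\alpha^{-5/2}\sqrt N\,T\big).$$

**Theorem 5.2.** *For every sequence of kernels and rewards, Algorithm 2 satisfies*
$$\mathrm{Reg}_H(T)=\widetilde{\mathcal O}\Big((4/\alpha)^HH^2\sqrt{|\mathcal S|}\,\big(NL^{1/3}T^{2/3}+\sqrt N\,T\big)\Big).$$

**Theorem 5.3.** *The following hold for every learner, whatever its running time. In (a) and (b), $|\mathcal S|=2$, $\tau=1$ and $\Pi$ contains all rules.*

*(a) Let $L$ be an integer with $T/L$ above an absolute constant. Some instance forces regret $\Omega(KL^{1/3}T^{2/3}/\log T)$ against an $L$-schedule with demand at most $K/2$.*

*(b) For fixed $\alpha\in(0,1)$ and $T\ge2$, some instance forces $\mathrm{Reg}(T)=\Omega(\sqrt N\,T)$.*

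*(c) Let $N=2K$, let $T$ be even, and suppose $192\ln(NT)\le N$. Some three-state instance with known stationary rewards and a reset every two steps forces, already for $L=1$,*
$$\mathrm{Reg}_2(T)=\Omega\big(\sqrt N\,T/\ln(NT)\big).$$

For fixed $\alpha\in(0,1)$, $\tau$ and $|\mathcal S|\ge2$, parts (a) and (b) show that Theorem 5.1 is optimal in $N$, $L$ and $T$ up to logarithms. Part (b) is the familiar gap of the relaxation.

Part (c) matches Theorem 5.2 up to logarithms for $LN^{3/2}\le T\le e^{N/192}/N$. It also rules out every bound of the form $\mathrm{poly}(N)\,T^{1-c}$ with $c>0$ against index policies.

We next compare with $\mathrm{OPT}(T)$, the best expected reward of a policy that obeys the hard budget and knows all kernels and rewards in advance.

**Corollary 5.4.** *Fix $\alpha,\tau,|\mathcal S|$, let $\Pi$ contain all rules, and let Assumption 3.1 hold. Partition time into at most $L$ intervals. On each, take any stationary model $(\bar P_i,\bar R_i)_i$ satisfying the assumption, and put*
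$$\Delta_{t,i}=\max_{s,a}\big(\|P_{t,i}(\cdot|s,a)-\bar P_i(\cdot|s,a)\|_1+|R_{t,i}(s,a)-\bar R_i(s,a)|\big).$$
*Then Algorithm 1 satisfies*
$$\mathrm{OPT}(T)-\mathrm{Rew}(T)=\widetilde{\mathcal O}\Big(NL^{1/3}T^{2/3}+\sqrt N\,T+\sum_{t,i}\Delta_{t,i}\Big).$$

Algorithm 2 is not efficient, but any fixed accuracy can be reached in time linear in $N$.

**Proposition 5.5.** *Fix $\alpha,H,|\mathcal S|$ and let $L=1$. For each $\delta\in(0,1/2)$, there is an algorithm that uses $N\exp(\mathcal O(\delta^{-2}\log^2(1/\delta)))$ operations per step and has $\mathrm{Reg}_H(T)=\mathcal O(\delta NT)$ whenever $N\ge\delta^{-3}$ and $T\ge\delta^{-6}$.*

**Remark 5.6.** Suppose the rewards are stationary and the kernels have total variation $B$, summed over arms and steps as in [1]. Suppose also that each kernel satisfies Assumption 3.1 when held fixed. Intervals of length at most $\lceil T/L\rceil$ give $\sum\Delta_{t,i}\le BT/L$. With $L=\min\{T,1+\lfloor(B/N)^{3/4}T^{1/4}\rfloor\}$, Corollary 5.4 yields
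$$\mathrm{OPT}(T)-\mathrm{Rew}(T)=\widetilde{\mathcal O}\big(N^{3/4}B^{1/4}T^{3/4}+NT^{2/3}+\sqrt N\,T\big).$$
The first term has the exponents of $B$ and $T$ in [1], with $N^{3/4}$ in place of $N^2$, and it now bounds lost reward.

### 5.2 Proof Sketch

Theorem 5.1 passes through the penalized value
$$G_t(p)=V_t(p)-\lambda\big(C_t(p)-K+2\zeta\big)^+$$
of the learner's current product policy $p$. We first show that rationing collects at least this value. We then show that its distance to the comparator's value is at most the sum of $N$ single-arm regrets.

For Theorem 5.2, we show that $g(\Phi(w))$ is exactly the normalized reward of $w$. One exploration block estimates this quantity to accuracy $\widetilde{\mathcal O}(N^{-1/2})$ for each $w$. A covering argument solves the resulting full-information problem.

Appendices D and F combine the lemmas below. Appendix G proves the lower bounds.

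### 5.3 The Cost of Rationing

Fix a batch $I$ and condition on the history before it. Both lemmas assume $\zeta\le K/4$ and $W\le T$. Theorem 5.1 is trivial otherwise.

**Lemma 5.7.** *The expected reward in $I$ is at least $\sum_{t\in I^+}G_t(p)-WN-\mathcal O(|I|/T)$.*

**Lemma 5.8.** *For every product policy $\sigma$,*
$$\sum_{t\in I^+}\big(F_t(\sigma)-G_t(p)\big)\le m(1+\lambda)\,\mathbb E\sum_i\langle p_i-\sigma_i,\hat\ell_i\rangle+\mathcal O(|I|/T).$$

The proofs are in Appendices B and C.

### 5.4 The Complexity of Index Policies

**Lemma 5.9.** *Fix the starting state and sampled transitions of a block. Let $\rho(w)$ be the reward of an index policy $w$, divided by $NH$. For every $\theta$,*
$$|\rho(w)-\Phi(w)_{\theta,0}|\le\sum_h2^{H-h}\,|\Phi(w)_{\theta,h}-\alpha| .$$
*Hence $\rho(w)\ge\bar g(\Phi(w))$. Equality holds if no two arms share an index value.*

**Lemma 5.10.** *Let $\Gamma=(4/\alpha)^H$ and $A=\Gamma^2L\ln(2n|\mathcal Y|)\ln(2dn+1)$. There is a strategy choosing $q_j$ from $z_1,\dots,z_{j-1}$ such that, for every sequence of at most $n_0$ inputs and every $\mathbf w\in\mathcal W$,*
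$$\sum_j\big(f(\mathbf w,z_j)-\langle q_j,f(\cdot,z_j)\rangle\big)=\mathcal O\big(\sqrt{An_0}\,\ln(2n_0)\big).$$

The proofs are in Appendix E.

## 6 Limitations

The environment is oblivious, and the algorithms are tuned with $L$. Adapting to an unknown number of switches was recently achieved for ordinary bandits [23], and we do not address it here.

Theorem 5.1 depends on $D$, which is $2^{|\mathcal S|}$ for the full class of rules. Theorem 5.2 is exponential in $H$, and we do not know whether its first term is optimal when $T<LN^{3/2}$. Proposition 5.5 is exponential in the inverse accuracy. The related problem of competing with rankings of sleeping experts is computationally hard [22], but we prove no such hardness for our regime. Finally, we do not claim that the dependence on $B$ in Remark 5.6 is optimal.

## 7 Conclusion

A variation budget is not needed to learn a large restless bandit. Under arbitrary change, a simple algorithm attains the minimax regret against product policies and meets the activation budget at every step. Index policies can be learned as well, down to a loss of about $\sqrt N$ per step. That last loss cannot be removed in fewer than exponentially many steps.

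## A Useful Lemmas

**Lemma A.1 (Hoeffding [24]).** *A sum of $j$ variables with values in an interval of length $b$, independent or sampled without replacement, differs from its mean by more than $b\sqrt{j\iota}$ with probability at most $2e^{-2\iota}$. An average of $N$ independent vectors in $[0,Q]^d$ has expected maximum-norm distance at most $Q\sqrt{\ln(2d)/(2N)}$ from its mean.*

**Lemma A.2 (fixed share [15, 16]).** *For nonnegative losses, any interval of batches and any distribution $\sigma$ on $\Pi$, the update in Algorithm 1 satisfies*
$$\sum_b\langle p_b-\sigma,\hat\ell_b\rangle\le\frac\iota\eta+\frac\eta2\sum_b\langle p_b,\hat\ell_b^2\rangle .$$

*Proof.* Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\ln p_{b+1}(\pi)\ge\ln p_b(\pi)-\tfrac1n-\eta\hat\ell_b(\pi)+\eta\langle p_b,\hat\ell_b\rangle-\tfrac{\eta^2}2\langle p_b,\hat\ell_b^2\rangle .$$
Sum over $b$ and average over $\pi\sim\sigma$. Then use $\frac1{2nD}\le p_b(\pi)\le1$ and $\ln(2nD)+1\le\iota$. ∎

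**Lemma A.3 (Rakhlin, Sridharan and Tewari [17]).** *Let $\mathcal W$ be finite, $\mathcal Z$ a compact metric space, $f:\mathcal W\times\mathcal Z\to[0,1]$ continuous, and $A\ge1$. Suppose that for each $\delta\in(0,1]$ there is a family of at most $e^{A/\delta^2}$ real functions of input sequences with the following property. For all $\mathbf w$ and $z_1,\dots,z_{n_0}$, some member $\kappa$ satisfies $|\kappa(z_1,\dots,z_j)-f(\mathbf w,z_j)|\le\delta$ for every $j$. Then some strategy $(q_j)$ has regret $\mathcal O(\sqrt{An_0}\ln(2n_0))$ on every sequence of $n_0$ inputs.*

Indeed, such a family gives a sequential $\delta$-cover on every tree. By [17], the value of the game is at most $2\inf_a\{4an_0+12\sqrt{n_0}\int_a^1\sqrt{\ln\mathcal N_2(\delta)}\,d\delta\}$, where $\mathcal N_2$ is the sequential covering number. Take $a=n_0^{-1/2}$.

**Lemma A.4 (Dekel et al. [14]).** *For all sufficiently large $n$ there is a distribution on loss sequences $\ell_1,\dots,\ell_n:\{0,1\}\to[0,1]$ with the following property. Every player with bandit feedback who pays one unit per switch has expected regret $\Omega(n^{2/3}/\log n)$ against the best fixed action.*

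## B Proof of Lemma 5.7

Sample the next state for every step, arm, state and action in advance. For $t\in I^+$, define the *shadow state* of arm $i$ at $t$ as follows: start from its actual state at $t-u$ and follow $\pi_i$ for $u$ steps, using these samples. An arm that is not refused during $[t-u,t)$ is in its shadow state at $t$.

Condition on the rules, the order and the history up to the states at $t-u$. The shadow states are then independent. By Assumption 3.1, each has a law within total variation $2^{-\iota}$ of the law obtained by following $\pi_i$ from step 1. So, up to total variation $N2^{-\iota}$, the shadow requests at $t$ are independent of each other and of the order, and their sum has mean $C_t(p)$.

Let $U_{t,j}$ be the number of shadow requests among the first $j$ arms. Apply Lemma A.1 first to the total and then to the random prefix. Since $\frac jN\sqrt{N\iota}\le\sqrt{j\iota}$, we get
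$$\Pr\Big(\big|U_{t,j}-\tfrac jNC_t(p)\big|>2\sqrt{j\iota}\Big)\le4e^{-2\iota}+N2^{-\iota}\le2N2^{-\iota}.\tag{1}$$
Note that $2\sqrt{j\iota}\le\zeta$ and $\zeta\ge2$.

Fix $t\in I$ with $t-W\in I$. Put $I_t=[t-W+u,t]\subseteq I^+$ and
$$\bar C=\max\Big\{K-2\zeta,\ \max_{t'\in I_t}C_{t'}(p)\Big\},\qquad j^*=\frac{N(K-2\zeta)}{\bar C}.$$
Then $\bar C\ge K/2$ and $j^*\le N$. By (1), outside an event of probability $2WN^22^{-\iota}$, we have $U_{t',j}\le j\bar C/N+\zeta$ for all $t'\in I_t$ and all $j$. Assume these inequalities hold.

Suppose the first $j<j^*$ arms are never refused during $[t_1,t]$, where $t_1\ge t-W$. Throughout $[t_1+u,t]$ they are in their shadow states. The capacity they leave unused is therefore at least
$$K-j\bar C/N-\zeta=(j^*-j)\bar C/N+\zeta\ \ge\ \tfrac\alpha2(j^*-j)+2 .$$
Each arm uses at most one unit. Hence the first $j'$ arms are never refused during $[t_1+u,t]$, where either $j'=N$ or
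$$j^*-j'\le(1-\alpha/2)(j^*-j)-1 .$$

Start with $j=0$ and $t_1=t-W$. After at most $\lceil\frac2\alpha\ln N\rceil$ iterations, the first $\lceil j^*\rceil$ arms are never refused during $[t-u,t]$. They earn their shadow rewards at $t$.

The expected shadow reward of all arms is at least $V_t(p)-N2^{-\iota}$. The number of remaining arms is at most
$$N-j^*=\frac N{\bar C}(\bar C-K+2\zeta)\le\frac2\alpha\sum_{t'\in I_t}\big(C_{t'}(p)-K+2\zeta\big)^+ .$$
The excluded event costs at most $2WN^32^{-\iota}=\mathcal O(1/T)$.

Now sum over $t$. Each $t'$ lies in at most $W$ of the sets $I_t$, and $\lambda=2W/\alpha$. The first $W$ steps of the batch account for the term $WN$. ∎

## C Proof of Lemma 5.8

Gauges and probes are never refused, because $2k\le K$. Condition on the order and on the rules and trajectories of the gauges. This fixes every price $\lambda_t$ in the batch. Each probe still draws its rule from $p_i$ and follows it independently.

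By Assumption 3.1, for a probe $i$ the conditional mean of $m(1+\lambda)\frac kN\hat\ell_i(\pi)$ is within $|I|(1+\lambda)2^{-\iota}$ of
$$\sum_{t\in I^+}\big(1-v_{t,i}(\pi)+\lambda_tc_{t,i}(\pi)\big).$$
Put $Z_t=\frac Nk\sum_{i\text{ probe}}\langle p_i-\sigma_i,c_{t,i}\rangle$. Each arm is a probe with probability $k/N$, and $\lambda\le NT$. Therefore
$$m(1+\lambda)\,\mathbb E\sum_i\langle p_i-\sigma_i,\hat\ell_i\rangle\ge\sum_{t\in I^+}\big(V_t(\sigma)-V_t(p)+\mathbb E[\lambda_tZ_t]\big)-\mathcal O(|I|/T).\tag{2}$$

By (1) with $j=k$ and by Lemma A.1, outside an event of probability $\mathcal O(N2^{-\iota})$,
$$|\widehat C_t-C_t(p)|\le\zeta,\qquad Z_t\ge C_t(p)-C_t(\sigma)-\zeta .$$
We claim that these two inequalities imply
$$\lambda_tZ_t\ge\lambda\big(C_t(p)-K+2\zeta\big)^+-\lambda\big(C_t(\sigma)-K+5\zeta\big)^+ .\tag{3}$$

- If $\lambda_t=0$, then $C_t(p)\le K-2\zeta$, so the right side is at most zero.
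- If $\lambda_t=\lambda$, then $C_t(p)>K-4\zeta$, so $(C_t(p)-K+2\zeta)^+\le C_t(p)-K+4\zeta$. Also $Z_t\ge(C_t(p)-K+4\zeta)-(C_t(\sigma)-K+5\zeta)$, which gives (3).

On the excluded event, (3) fails by at most $2\lambda N$. This costs $\mathcal O(1/T)$ in expectation. Substituting into (2) proves the lemma. ∎

## D Proofs of Theorem 5.1 and Corollary 5.4

**Theorem 5.1.** If $\zeta>K/4$, the penalty in $F_t$ is at least $\lambda K/4\ge N$, so $F_t\le0$. Let $m_0=\alpha(T/(DL\iota))^{1/3}$. If $W>T$ or $m_0<1$, the claimed bound exceeds $NT$. In the remaining case, Lemmas 5.7 and 5.8 apply, $m\le2m_0$, and $n\le2T/m$.

Let $L_i$ be the number of pieces of arm $i$ in the comparator. Let $\sigma^{(b)}$ be the comparator at the first step of batch $b$. Replacing $\sigma_t$ by $\sigma^{(b)}$ in every batch alters at most $m\sum_i\min\{L_i,n\}\le mN\sqrt{nL}$ pairs (step, arm). Each alteration changes $F_t$ by at most $1+\lambda$.

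Summing the two lemmas over the batches now gives
$$\sum_tF_t(\sigma_t)-\mathrm{Rew}(T)\le2WNn+m(1+\lambda)\Big(N\sqrt{nL}+\mathbb E\sum_{b,i}\langle p_{b,i}-\sigma_i^{(b)},\hat\ell_{b,i}\rangle\Big)+\mathcal O(1).$$

The last factor in the definition of $\hat\ell_i$ lies in $[0,1]$, so $\mathbb E\langle p_{b,i},\hat\ell_{b,i}^2\rangle\le DN/k\le3D/\alpha$. Apply Lemma A.2 to each piece of each arm. The expectation above is at most
$$\frac{NL\iota}{\eta}+\frac{3\eta NnD}{2\alpha}=\mathcal O\big(N\sqrt{nDL\iota/\alpha}\big).$$
The total is therefore
$$\mathcal O\Big(\frac{WNT}{m_0}+\lambda N\sqrt{m_0TDL\iota/\alpha}\Big)=\mathcal O\big(\lambda N(DL\iota)^{1/3}T^{2/3}\big).$$
If $C_t(\sigma_t)\le K$, then $V_t(\sigma_t)\le F_t(\sigma_t)+5\lambda\zeta$. This gives the bound on $\mathrm{Reg}(T)$. ∎

**Corollary 5.4.** Fix one interval $I$ and write $\Delta_I=\sum_{t\in I}\sum_i\Delta_{t,i}$. Let $\bar v_i(\pi)$ and $\bar c_i(\pi)$ be the stationary reward and activation rate in its reference model. Let $\sigma$ maximize $\sum_i\langle\sigma_i,\bar v_i\rangle$ subject to $\sum_i\langle\sigma_i,\bar c_i\rangle\le K$, and call the maximum $\bar V$.

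By linear programming duality, there is $\mu\ge0$ with
$$\bar V=\mu K+\sum_ig_i,\qquad g_i=\max_\pi\big(\bar v_i(\pi)-\mu\bar c_i(\pi)\big).$$
The passive rule gives $g_i\ge0$, so $\mu\le1/\alpha$.

Each reference arm is unichain. Its average-reward optimality equation [25, Chapter 8] provides $h_i$ with
$$\bar R_i(s,a)-\mu a\le g_i+h_i(s)-\langle\bar P_i(\cdot|s,a),h_i\rangle .$$
Up to a constant, $h_i$ is the bias of a rule, so its span is at most $2\tau(1+\mu)$. Replace the reference model by the true one and telescope. Every policy obeying the budget earns at most $|I|\bar V+\mathcal O(N+\Delta_I)$ on $I$ in expectation.

Next, let $\nu_t$ be the law of arm $i$ under a rule $\pi$ followed from step 1. Let $\bar\nu$ be the stationary law of $\bar P_i^\pi$. Then
$$\nu_{t+1}-\bar\nu=(\nu_t-\bar\nu)\bar P_i^\pi+\nu_t(P_{t,i}^\pi-\bar P_i^\pi).$$
Unrolling and using mixing gives $\sum_{t\in I}\|\nu_t-\bar\nu\|_1\le2\tau(2+\sum_{t\in I}\Delta_{t,i})$. Hence
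$$\sum_{t\in I}F_t(\sigma)\ge|I|\bar V-5\lambda\zeta|I|-\mathcal O\big(\lambda(N+\Delta_I)\big).$$
Sum over the intervals, of which there are at most $\min\{L,T\}\le L^{1/3}T^{2/3}$, and apply Theorem 5.1. ∎

## E Proofs of Lemmas 5.9 and 5.10

**Lemma 5.9.** Run the index policy and the threshold rules $(w_i,\theta)$ on the same sampled transitions. Let $d_h$ count the arms whose actions differ between the runs at some step up to $h$, with $d_0=0$. Let $e_h=N|\Phi(w)_{\theta,h}-\alpha|$.

Consider the arms whose actions agree before step $h$. They have the same states in both runs, and each run activates a top segment of them in the same order. The total numbers of activations differ by $e_h$. In each run, the other arms use between $0$ and $d_{h-1}$ activations. So the two top segments differ in size by at most $e_h+d_{h-1}$.

It follows that $d_h\le2d_{h-1}+e_h$, and thus $d_H\le\sum_h2^{H-h}e_h$. The normalized rewards differ by at most $d_H/N$, which proves the inequality.

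If no two arms share a value, let $\theta_h$ be the $K$-th largest index at step $h$ of the index policy's run. The threshold rules reproduce this run with zero penalty, so equality holds. ∎

**Lemma 5.10.** We build the families required by Lemma A.3. Regard the whole sequence of tables of one arm as a single object $\mathbf y\in\mathcal Y^n$. At most $(n|\mathcal Y|)^\ell$ sequences have $\ell$ pieces. So some prior gives each such sequence mass at least $(2n|\mathcal Y|)^{-\ell}$.

Start each $p_i$ at this prior. Fix $\mathbf w\in\mathcal W$, with components $\mathbf w_i$, and define
$$\Psi=\frac1N\sum_i\ln\frac1{p_i(\mathbf w_i)} .$$
This potential is always nonnegative, and initially it is at most $L\ln(2n|\mathcal Y|)$.

Put $\delta'=\delta/\Gamma$. On the input $(b,\hat\phi)$, let $\psi_i(\mathbf y)=\hat\phi_i(y_b)/Q\in[0,1]^d$. Suppose some coordinate $c$ and sign $\varsigma$ satisfy
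$$\frac\varsigma N\sum_i\big(\psi_i(\mathbf w_i)_c-\langle p_i,\psi_i(\cdot)_c\rangle\big)>\delta' .$$
Then update every arm by
$$p_i(\mathbf y)\ \propto\ p_i(\mathbf y)\exp\big(4\delta'\varsigma\,\psi_i(\mathbf y)_c\big).\tag{4}$$
Repeat until no such coordinate remains, and output $\bar g\big(\frac QN\sum_i\langle p_i,\psi_i\rangle\big)$. This output is within $2^HQ\delta'=\delta$ of the payoff of $\mathbf w$.

By Hoeffding's lemma, the logarithm of the normalizer in (4) is at most $4\delta'\varsigma\langle p_i,\psi_i(\cdot)_c\rangle+2\delta'^2$. So each update lowers $\Psi$ by at least $2\delta'^2$. There are thus at most $L\ln(2n|\mathcal Y|)/(2\delta'^2)$ updates over the whole sequence.

Given the list of triples (round, coordinate, sign), each output depends only on the inputs seen so far. Each triple has at most $2dn$ values, so there are at most $e^{A/\delta^2}$ lists. Lemma A.3 applies. A shorter sequence can be padded with inputs having $\hat\phi=0$, on which all schedules have equal payoff. ∎

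## F Proofs of Theorem 5.2 and Proposition 5.5

**Theorem 5.2.** Consider an exploration block, and condition on the past and on its sampled transitions. First ignore the budget. A threshold rule reproduces the observed actions exactly when the drawn sequence equals the sequence that this rule generates. Hence $\hat\phi_i$ is unbiased for $\phi_i$. These estimates are independent across arms and bounded by $Q$.

By Chernoff's bound, the budget is exceeded with probability at most $He^{-K/6}\le\Gamma/\sqrt N$. Lemmas A.1 and 5.9 now show that, for each $\mathbf w\in\mathcal W$, the mean of $f(\mathbf w,z)$ given the past is within
$$\beta=\mathcal O\big(\Gamma\sqrt{\ln(2d)/N}\big)$$
of $\bar J_b(\mathbf w):=J_b(w_b,\mathbf s_b)/(NH)$.

Fix a comparator $\mathbf w$. Let $q$ be the distribution held at the start of block $b$, and put $X_b=\bar J_b(\mathbf w)-\langle q,\bar J_b\rangle$. This quantity is determined before the exploration coin is tossed. So the regret, divided by $NH$, is at most
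$$\varepsilon n+\mathbb E\sum_bX_b=\varepsilon n+\frac1\varepsilon\,\mathbb E\sum_{b\text{ explores}}X_b .$$
The expected number of runs of the full-information strategy is at most $1+\varepsilon n/n_0\le2$. By Lemma 5.10, the last expression is at most
$$\varepsilon n+2\beta n+\mathcal O\big(\varepsilon^{-1}\sqrt{An_0}\,\ln(2n_0)\big).\tag{5}$$
Here $n_0\le2\varepsilon n$, $\ln(2d)=\mathcal O(H\ln M)$ and $\sqrt A=\mathcal O(\Gamma H\sqrt{L|\mathcal S|}\ln M)$. Substitute $\varepsilon=(L/n)^{1/3}$ and multiply by $NH$. ∎

**Proposition 5.5.** Use the definitions of Section 4.2 with $M=\lceil|\mathcal S|/\delta\rceil$, $\varepsilon=\delta$ and $n_0=\lceil\delta^{-5}\rceil$.

*Rounding the comparator.* For each $h$, sort the pairs $(i,s)$ by the comparator $w$ and cut them into at most $M$ consecutive groups of size at most $2\delta N$. Let $\bar w$ record the group numbers. Choosing $\theta_1,\dots,\theta_H$ in turn, we can keep the demand of the threshold rules within $2\delta N$ of $K$ at every step. These rules activate top segments in the order of $w$, so the proof of Lemma 5.9 gives $\bar g(\Phi(\bar w))\ge\rho(w)-\mathcal O(\delta)$.

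*Experts.* An expert is a list of at most $r=\Gamma^2\ln|\mathcal Y|/(2\delta^2)$ triples (round, coordinate, sign). It starts with every $p_i$ uniform on $\mathcal Y$ and applies (4) *after* each listed round. Its payoff is $\bar g(\frac1N\sum_i\langle p_i,\hat\phi_i\rangle)$. By the potential argument of Lemma 5.10, some expert is within $\delta$ of the payoff of $\bar w$ in all but $r$ rounds.

There are $\exp(\mathcal O(\delta^{-2}\log^2(1/\delta)))$ experts, which gives the running time. Exponential weights over them therefore has regret $\mathcal O(\delta n_0)$ against $\bar w$ in each run. Use it as the full-information strategy.

*Playing an expert.* Draw independent tables $y_i\sim p_i$ and play their index policy. By Lemmas 5.9 and A.1, its expected normalized reward is at least $\mathbb E\,\bar g(\frac1N\sum_i\langle p_i,\phi_i\rangle)-\mathcal O(\delta)$, because $N\ge\delta^{-3}$. For the same reason, the exploration estimates have bias $\mathcal O(\delta)$ for $\bar w$ and for each expert.

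The expected number of runs is at most $1+\delta n/n_0$. The argument leading to (5) then bounds the normalized regret by $\mathcal O(\delta n+n_0)=\mathcal O(\delta n)$. ∎

## G Proof of Theorem 5.3

In (a) and (c) we draw a random instance before play starts. A lower bound on the average regret then holds for some fixed instance.

**(a)** Let $\mathcal S=\{0,1\}$ and draw independent fair bits $b_{t,i}$. Under action $a$ at step $t$, arm $i$ moves to $a\oplus b_{t+1,i}$ with probability $3/4$, and to the other state otherwise. Thus $\tau=1$.

Cut time into $L$ intervals of length $\lfloor T/L\rfloor$ and a remainder. For each arm $i\le k$ and each interval, draw independent losses from Lemma A.4. Use zero losses on the remainder. Set
$$R_{t,i}(s,a)=\tfrac13\big(1-\ell_{t,i}(a)\big)+\tfrac23\,\mathbb 1\{s\oplus b_{t,i}=a\},$$
and give the other arms zero reward.

For $t\ge2$ we have $s_{t,i}\oplus b_{t,i}=a_{t-1,i}\oplus\xi$, where $\xi$ is Bernoulli$(1/4)$. The fresh bit $b_{t,i}$ masks $\xi$. So $\xi$ is independent of the learner's information when it picks $a_{t,i}$, and the expected reward of the arm is
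$$\tfrac56-\tfrac13\,\mathbb E\big[\ell_{t,i}(a_{t,i})+\mathbb 1\{a_{t,i}\ne a_{t-1,i}\}\big].$$
The constant rule $a$ has $v_{t,i}=\frac56-\frac13\ell_{t,i}(a)$.

For one arm and one interval, a bandit player can simulate everything else that the learner sees. Lemma A.4 therefore gives regret $\Omega((T/L)^{2/3}/\log T)$ against the best constant rule there. Sum over the $kL$ pairs. The other arms stay passive in the comparator, so its demand is at most $k$.

**(b)** Start all arms in state 0, draw every later state from Bernoulli$(\alpha)$, and set $R(s,a)=sa$. The rule $\pi(s)=s$ has $V_t=C_t=K$ for $t\ge2$. Any learner earns at most $\mathbb E\min\{\mathrm{Bin}(N,\alpha),K\}=K-\Omega(\sqrt N)$ per step.

**(c)** *The instance.* The states are *start*, *good* and *bad*. Every block has two steps and begins with all arms in *start*. The first step gives no reward. Under action $a$, arm $i$ moves to *good* if $x_i(a)=1$ and to *bad* if $x_i(a)=-1$. In the second step each activated *good* arm earns 1, and all arms return to *start*.

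Let $\mathbb E_0$ denote expectation over uniform $x\in\{\pm1\}^N$. Define
$$Y=\tfrac12\sum_ix_i,\qquad \chi(\vartheta)=\mathbb E_0\cos(\vartheta Y)=\cos^N(\vartheta/2),\qquad \omega=\sqrt{192\ln(NT)/N}\le1 .$$
Since $N$ is even, $Y$ is an integer and $\chi\ge0$. Since $\cos(\omega/2)\le e^{-\omega^2/8}$, we have $\chi(\omega)\le(NT)^{-24}$. Put
$$\psi(x)=\tfrac12\big(\cos(\omega Y)-\chi(\omega)\big).$$
Then $1+\psi$ is a probability density with respect to the uniform law, and it is invariant under $x\mapsto-x$.

Draw $a^*$ uniformly among the action vectors with $K$ ones. Independently in each block, draw $(x_i(a_i^*))_i$ from the density $1+\psi$. Draw the other $N$ signs independently and uniformly.

*The comparator.* An index policy can play $a^*$ in the first step and prefer *good* arms in the second. It earns $\min\{K+Y,K\}$, which has mean $K-\frac12\mathbb E|Y|$ by symmetry. With uniform signs this mean would be $\mu_0=K-\frac12\mathbb E_0|Y|$. The comparator's advantage over $\mu_0$ is
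$$-\tfrac12\,\mathbb E_0\big[|Y|\psi\big]\ \ge\ -\tfrac14\,\mathbb E_0\big[|Y|\cos(\omega Y)\big].\tag{6}$$

For integers $y$, Fejér's identity states that $|y|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos y\vartheta}{1-\cos\vartheta}\,d\vartheta$, and the integrand lies in $[0,y^2]$. Hence
$$\mathbb E_0\big[|Y|\cos(\omega Y)\big]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\chi(\omega)-\frac12\chi(\omega+\vartheta)-\frac12\chi(\omega-\vartheta)}{1-\cos\vartheta}\,d\vartheta .$$
This integrand is at most $\mathbb E_0Y^2=N/4$. It is also at most $5\chi(\omega)/\vartheta^2$. Its positive part therefore contributes at most $\sqrt{N\chi(\omega)}$.

For $\vartheta\in[\omega-N^{-1/2},\omega]$ we have $\chi(\omega-\vartheta)\ge7/8$. There the numerator is at most $-1/4$ and the denominator is at most $\omega^2/2$. Thus
$$\mathbb E_0\big[|Y|\cos(\omega Y)\big]\le-\frac1{4\pi\omega^2\sqrt N}+\sqrt{N\chi(\omega)}\le-\frac1{16\,\omega^2\sqrt N}.$$
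By (6), the comparator earns at least $\mu_0+1/(64\omega^2\sqrt N)$ per block in expectation.

*The learner.* Suppose the learner's first-step action agrees with $a^*$ exactly on a set $S$. The signs it observes have density $1+\mathbb E_0[\psi\mid x_S]$, and
$$\mathbb E_0[\cos(\omega Y)\mid x_S]=\cos\Big(\frac\omega2\sum_{i\in S}x_i\Big)\cos^{N-|S|}(\omega/2).$$
If $N-|S|\ge N/8$, their law is within total variation $e^{-\omega^2N/64}=(NT)^{-3}$ of uniform. The second step reveals nothing more.

Compare with a null run in which all signs are uniform. There the learner earns at most $\mu_0$ per block in expectation, and its actions are independent of $a^*$. A Hamming ball of radius $N/8$ has at most $2^{0.55N}$ points, and $\binom NK\ge2^N/(N+1)$. So each first-step action is within distance $N/8$ of $a^*$ with probability at most $(N+1)2^{-0.45N}\le(NT)^{-3}$.

Coupling block by block, the real and null runs agree throughout except with probability $T(NT)^{-3}$. The learner's expected reward is therefore at most $\frac T2\mu_0+N^{-2}$. Its average regret is at least
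$$\frac{T}{128\,\omega^2\sqrt N}-N^{-2}=\Omega\Big(\frac{\sqrt N\,T}{\ln(NT)}\Big).\qquad∎$$
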